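\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Computational Limits of Robust Subgraph Detection\\ in Semi-Random Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subgraph planted in a dense Erd\H{o}s--R\'enyi graph can be detected efficiently once it has many more than $n$ edges, or a vertex of degree well above $\sqrt n$. Elimelech and Huleihel asked whether this threshold survives an adversary who deletes non-planted edges. We show that it does not, in the low-degree framework in which it was established.

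For every planted graph of maximum degree at most $n^{1/2-\eps}$, even a spanning one, the adversary can make the observed edges exactly $c\log^2 n$-wise independent. On the other hand, a semidefinite program robustly detects every graph that contains a sufficiently dense $n^{\alpha}\times C\sqrt{n\log n}$ bipartite subgraph. We deduce matching thresholds for polynomial-size blow-ups of arbitrary graphs and for patterns drawn from general block models. Finally, we give a black-box reduction that holds for all planted graphs and all edge probabilities: any efficient robust test yields an efficient algorithm that finds planted edges in the model with no adversary.
\end{abstract}

\section{Introduction}

Planted subgraph problems are a standard testing ground for efficient inference. A copy of a known graph $\Gamma$ is placed at random among $n$ vertices. Its edges appear with probability $p$, all other pairs appear with probability $q<p$, and the task is to tell the result from $\calG(n,q)$. For fixed $p$ and $q$, the computational threshold is known for every $\Gamma$ \cite{EHa} (see also \cite{YZZ}). Counting edges or reading off the largest degree succeeds when
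\begin{equation}\label{eq:vanilla}
\max\{|\Gamma|,\ d_{\max}(\Gamma)^2\}\ge n^{1+\eps},
\end{equation}
where $|\Gamma|$ is the number of edges. Low-degree polynomials fail when the left-hand side is at most $n^{1-\eps}$.

Elimelech and Huleihel \cite{EHb} then allowed an adversary to delete non-planted edges. They showed that the statistical threshold barely moves when $\Gamma$ has super-logarithmic density. Both efficient tests break, however. Their replacement, a nuclear-norm relaxation, is guaranteed to work when some $\Gamma'\subseteq\Gamma$ satisfies $|\Gamma'|\ge C\sqrt n\,\|\Gamma'\|_\star$. This is much more demanding than \eqref{eq:vanilla}. They asked whether the loss is necessary, and called for either better robust algorithms or a lower-bound method suited to the model. In other words:

\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\emph{Which planted subgraphs remain efficiently detectable when an adversary may delete background edges?}}}
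\end{center}

\paragraph{Main contributions.}
\begin{itemize}
\item \emph{The adversary can erase all low-degree information.} If $d_{\max}(\Gamma)\le n^{1/2-\eps}$, it can make every polynomial of degree at most $c\log^2n$ have exactly the same mean under the two hypotheses (Theorem~\ref{thm:hide}). Nothing else is assumed about $\Gamma$. The conclusion persists when $\Gamma$ also has a random part of density below $q/p$ on $n^{1-\eps}$ vertices.
\item \emph{A matching robust algorithm.} A semidefinite program succeeds as soon as $\Gamma$ has an $n^\alpha\times C\sqrt{n\log n}$ bipartite subgraph of density above $q/p$ (Theorem~\ref{thm:alg}). The two bounds meet for block patterns (Corollary~\ref{cor:block}). For polynomial-size blow-ups of arbitrary graphs, robustness removes the first term of \eqref{eq:vanilla} and keeps the second.
\item \emph{Robust detection requires finding planted edges.} For every $\Gamma$, $p$ and $q$, a robust test can be used as a black box to locate planted edges in the ordinary model with a slightly sparser background (Theorem~\ref{thm:red}). This applies to all efficient tests, including refutation algorithms.
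\end{itemize}

\paragraph{Related work.} The deletion adversary goes back to the study of planted cliques \cite{FK}. For a single dense community, Brennan and Bresler \cite{BB} proved semi-random hardness up to the conjectured recovery threshold, assuming a variant of the planted clique conjecture. Bresler and Jiang \cite{BJ} treated refutation. Semi-random recovery of general subgraphs is studied in \cite{Hul}.

Theorem~\ref{thm:hide} is a quiet planting in the sense of \cite{BKW}, and it produces a graph with bounded independence, as studied in \cite{AN}. Three earlier constructions are closest.
\begin{itemize}
\item Kothari, Vempala, Wein and Xu \cite{KVWX} quietly planted a spanning union of cliques of size up to $n^{1/3-\eps}$, and conjectured that $n^{1/2-\eps}$ is possible. This is one instance of Theorem~\ref{thm:hide}.
\item Nagda and Raghavendra \cite{NR} perturb a planting whose constant-degree advantage is already $o(1)$, making the advantage smaller than any given inverse polynomial. Our initial advantage may be polynomially large.
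\item Bogdanov, Jones, Rosen and Zadik \cite{BJRZ} proved low-degree hardness for an induced random pattern on $n^{1-\eps}$ vertices. We use their idea of taking a second moment over the pattern.
\end{itemize}
Our proof also adapts cluster expansions (cf.\ \cite{PT}) and the idea of correcting approximate independence to exact independence (cf.\ \cite{AGM}).

The certificate behind Theorem~\ref{thm:alg} is based on the unbalanced biclique certificate of Buhai, Kothari and Steurer \cite{BKS}. We turn it into a monotone test for general dense pairs. Theorem~\ref{thm:red} combines next-bit prediction \cite{Yao} with online tampering \cite{SV,ACMPS,MM}. The absence of a formal reduction between refutation and recovery was pointed out in \cite{KVWX}.

\paragraph{Notation.} Graphs are identified with their edge sets. For an edge set $S$, let $V(S)$ be the set of vertices it covers, $v(S)=|V(S)|$, and $S[X]$ the set of its edges inside $X$. We write $x^S=\prod_{e\in S}x_e$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Logarithms are natural, and $\mathrm e$ is Euler's number.

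Section~\ref{sec:setup} defines the model, and Section~\ref{sec:main} states the results with examples. Sections~\ref{sec:LB}, \ref{sec:UB} and \ref{sec:red} contain the proofs. Section~\ref{sec:out} describes what remains open.

\section{Problem Setup and Preliminaries}\label{sec:setup}

We use the model of \cite{EHb}. Let $0<q<p\le1$, and let $\Gamma$ have at most $n$ vertices. To sample from $\calG_\Gamma(n,p,q)$, choose a uniformly random copy $\Gamma^\star$ of $\Gamma$ on $[n]$. Then include pairs independently, with probability $p$ on $\Gamma^\star$ and $q$ elsewhere.
\begin{itemize}
\item Under $\calH_0$, a graph is drawn from $\calG(n,q)$, and the adversary deletes any edges.
\item Under $\calH_1$, a graph is drawn from $\calG_\Gamma(n,p,q)$, and the adversary deletes any edges outside $\Gamma^\star$.
\end{itemize}
The adversary sees the graph and $\Gamma^\star$, may use randomness, and is computationally unbounded. The risk $\mathsf R(\psi)$ of a test $\psi$ is the supremum, over adversaries, of the sum of its two error probabilities. We write $\mathsf R_m(\psi)$ for the risk when the adversary may also delete up to $m$ planted edges, so $\mathsf R_0=\mathsf R$. Except in Theorem~\ref{thm:red}, $p$ and $q$ are constants.

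\begin{definition}[Hiding]
The graph $\Gamma$ can be \emph{$D$-hidden at density $q'\le q$} if, for some adversary under $\calH_1$, any $D$ edge indicators of the observed graph are independent $\mathsf{Bern}(q')$ variables.
\end{definition}

Under $\calH_0$, the adversary can produce $\calG(n,q')$ by random deletions. So if $\Gamma$ can be $D$-hidden, all polynomials of degree at most $D$ have the same mean under the two hypotheses, even polynomials that depend on $\Gamma$. Equivalently, the degree-$D$ likelihood ratio is identically $1$. The lower bound accompanying \eqref{eq:vanilla} asks only that its norm be bounded.

\begin{definition}[Block patterns]\label{def:block}
Fix $\alpha\in(0,1)$ and $\delta\in(0,q]$. Partition $[k]$, where $k\le n$, into any number of blocks of size at least $n^\alpha$. Let $W_{uv}\in[0,1]$ depend only on the blocks of $u$ and $v$, and satisfy $|pW_{uv}-q|\ge\delta$. The \emph{block pattern} $\Gamma$ contains each pair $uv$ independently with probability $W_{uv}$. A pair is \emph{heavy} if $W_{uv}>q/p$, and \emph{light} otherwise. The \emph{heavy degree} $d^\star$ is the largest number of heavy pairs at one vertex.
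\end{definition}

Whenever $\Gamma$ is random, it is drawn first and shown to the statistician. Our statements concern the fixed graph that results.

\section{Main Results}\label{sec:main}

\subsection{Computational limits}

\paragraph{Lower bound.} Our main result is the following.

\begin{theorem}\label{thm:hide}
Fix $\eps\in(0,1/2)$, $w\in[0,q/p)$ and $q'\in(pw,q)$. There is $c>0$ such that the following holds with $D=\lfloor c\log^2n\rfloor$. Let $\Gamma_1$ be any graph on $[n]$ with $d_{\max}(\Gamma_1)\le n^{1/2-\eps}$.
\begin{enumerate}
\item For all large $n$, the graph $\Gamma_1$ can be $D$-hidden at density $q'$.
\item Let $k\le n^{1-\eps}$, and let $\Gamma_2$ be a random graph on $[k]$ with independent edges of arbitrary probabilities $W_e\le w$. With probability $1-o(1)$, the graph $\Gamma_1\cup\Gamma_2$ can be $D$-hidden at density $q'$.
\end{enumerate}
\end{theorem}

Since $q'$ may be close to $q$, an arbitrarily small constant fraction of deletions suffices. The order $\log^2n$ is best possible. Indeed, take $p=1$ and $s=\lceil3\log_{1/q}n\rceil+1$. A $\binom s2$-wise independent graph of density at most $q$ has $o(1)$ copies of $K_s$ in expectation, so $K_s$ cannot be $\binom s2$-hidden.

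\paragraph{Upper bound.} The next result shows that neither the exponent $1/2$ nor the density $q/p$ can be raised in a hardness statement.

\begin{theorem}\label{thm:alg}
Fix $\alpha\in(0,1)$ and $\delta>0$. There are a constant $C$ and a test $\psi$, running in time $n^{O(1/\alpha)}$ and depending only on $(n,q,\alpha)$, with the following property. If $\Gamma$ has disjoint vertex sets $A,B$ with
\[
|A|\ge n^\alpha,\qquad |B|\ge C\sqrt{n\log n},\qquad p\cdot e_\Gamma(A,B)\ge(q+\delta)|A||B|,
\]
where $e_\Gamma(A,B)$ counts the edges between them, then $\mathsf R(\psi)\to0$.
\end{theorem}

\begin{corollary}\label{cor:block}
Fix $\eps\in(0,1/2)$. Let $\Gamma$ be a block pattern in which either $k\le n^{1-\eps}$ or all light pairs have probability zero. For suitable constants $C,c>0$, the following holds with probability $1-o(1)$.
\begin{enumerate}
\item If $d^\star\ge C\sqrt{n\log n}$, a polynomial-time test has vanishing risk.
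\item If $d^\star\le n^{1/2-\eps}$, then $\Gamma$ can be $\lfloor c\log^2n\rfloor$-hidden at a constant density.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, we may assume $\alpha\le1/3$. Take a vertex $u$ attaining $d^\star$. Let $A\ni u$ consist of $\lceil n^\alpha\rceil$ vertices of its block, and let $B$ be the set of heavy partners of $u$ outside $A$. All pairs between $A$ and $B$ are heavy. By Hoeffding's inequality, Theorem~\ref{thm:alg} applies with $\delta/2$ with probability $1-o(1)$. For the second part, condition on the set $\Gamma_1$ of heavy edges and apply Theorem~\ref{thm:hide} with $w=(q-\delta)/p$.
\end{proof}

\begin{example}[Blow-ups]
Take any graph. Replace each vertex by a clique or an independent set of size at least $n^\alpha$, and each edge by a complete bipartite graph. Then $d^\star=d_{\max}(\Gamma)$, so the robust threshold is $d_{\max}(\Gamma)=n^{1/2+o(1)}$. For instance, a spanning blow-up of a cycle with blocks of size $n^{0.1}$ has about $n^{1.1}$ edges. Edge counting detects it when there is no adversary, and exhaustive search detects it robustly \cite[Theorem~3]{EHb}. Yet it can be $\lfloor c\log^2n\rfloor$-hidden.
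\end{example}

\begin{example}[Unbalanced bicliques]
Let $\Gamma=K_{a,b}$. Every $\Gamma'\subseteq\Gamma$ satisfies $2|\Gamma'|\le\sqrt{ab}\,\|\Gamma'\|_\star$, so the guarantee of \cite{EHb} needs $ab=\Omega(n)$. Theorem~\ref{thm:alg} needs only $a\ge n^\alpha$ and $b\ge C\sqrt{n\log n}$. The condition on $b$ is that of the non-robust degree test.
\end{example}

\begin{example}[Random patterns]
Let $\Gamma\sim\calG(k,\gamma)$, with $n^{1/2+\eps}\le k\le n^{1-\eps}$ and $\gamma>0$ fixed. Without an adversary, detection is easy for every $\gamma$. With one, it is easy for $\gamma>q/p$, while for $\gamma<q/p$ the pattern can be hidden.
\end{example}

\subsection{From robust detection to recovery}

Our last result explains why global statistics such as the edge count cannot be made robust. A robust test must implicitly be able to locate the planted copy.

\begin{theorem}\label{thm:red}
Let $\Gamma$ be arbitrary, $0<q_0<q<p\le1$, $\beta\in(0,1)$, $C>0$, and let $0\le m<\binom n2$ be an integer. All of these may depend on $n$. Suppose that a possibly randomized test $\psi$ has $\mathsf R_m(\psi)\le\beta$ at parameters $(p,q)$.

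There is an algorithm using $\mathrm{poly}(n,1/\beta)$ arithmetic steps, biased coin flips and calls to $\psi$, with the following guarantee. On input $G\sim\calG_\Gamma(n,p,q_0)$, it outputs at most $(C+1)(m+1)$ edges, and at least $m+1$ of them are planted with probability at least
\[
1-3\beta-\frac{3q_0}{C(q-q_0)}.
\]
\end{theorem}

Take $q_0=0.99q$ and $\beta$ a small constant. For $m=0$, which is the model of \cite{EHb}, we obtain a list of constant length that contains a planted edge with probability $0.99$. For $m=\Omega(|\Gamma|)$, we recover a constant fraction of $\Gamma^\star$ with constant precision.

Under $\calH_0$, the proof uses only the adversary that does nothing, so it also applies to refutation. For example, fix $p,q$ and $\kappa<p$. Suppose an efficient algorithm certifies, for most $G\sim\calG(n,q)$, that no copy of $\Gamma$ shares $\kappa|\Gamma|$ edges with $G$, where $|\Gamma|\to\infty$. The test that declares $\calH_1$ when certification fails tolerates $m=\lfloor(p-\kappa)|\Gamma|/2\rfloor$. It therefore yields efficient partial recovery.

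\section{Proof of Lower Bound}\label{sec:LB}

We prove Theorem~\ref{thm:hide} by deconvolution. Planting multiplies the probability that a set $F$ of pairs is entirely absent by some factor $b(F)$. We construct an independent background that multiplies it by exactly $1/b(F)$.

Put $r=q'/p\in(w,q/p)$. Fix $0<\eta\le\min\{1/4,1-w\}$ with
\begin{equation}\label{eq:eta}
(1-r)(1+4\eta)\le1-w,\qquad(1-r)(1-4\eta)\ge1-q/p,
\end{equation}
and set
\[
L=n^{\eps/40},\qquad\rho_j=n^{-1/2}L^{-j},\qquad D=\lfloor\eta(\eps\log n/800)^2\rfloor .
\]
Then $\exp(10\sqrt{D/\eta})\le\sqrt L$. Throughout, $n$ is large, and all estimates are uniform in $\Gamma_1$ and $W$.

Let $\calF$ be the family of edge sets on $[n]$ with at most $D$ edges. Each $S\in\calF$ has $v(S)\le2D$ and $|S|\le\min\{D,v(S)^2\}\le v(S)\sqrt D$. Since $\log x\le\sqrt x$, the number of graphs with $j\le D$ edges on $v$ given vertices is at most
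\begin{equation}\label{eq:count}
(\mathrm ev^2/2j)^j\le\exp(2v\sqrt D).
\end{equation}
It follows that a member of $\calF$ has at most $L^v$ subgraphs covering $v$ vertices, and that $\calF$ has at most $L^v$ isomorphism types with $v$ vertices.

A function $f$ on a finite partially ordered set has unique \emph{coefficients} $\hat f$ such that $f(x)=\sum_{y\le x}\hat f(y)$. On $\calF$ they are $\hat f(S)=\sum_{F\subseteq S}(-1)^{|S\setminus F|}f(F)$. For a random array $Y=(Y_e)$ indexed by pairs, define
\[
f_Y(F)=\E\prod_{e\in F}(1+Y_e),\qquad\text{so that}\qquad\hat f_Y(S)=\E\,Y^S.
\]

\begin{definition}
Let $f:\calF\to\mathbb R$ with $f(\emptyset)=0$. It is \emph{$\rho$-negligible} if $|\hat f(S)|\le\rho^{v(S)}$ for all $S$. It is \emph{$\rho$-tame} if this bound holds for disconnected $S$, and $|\hat f(S)|\le\sqrt n\,\rho^{v(S)}$ for connected $S$. It is \emph{symmetric} if $f(F)$ depends only on the isomorphism type of $F$.
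\end{definition}

A moment of size $n^{-v(S)/2}$ shifts the signed count of $S$ by about one standard deviation. Tameness thus permits polynomially large shifts, but only for small connected graphs.

Let $\Gamma=\Gamma_1\cup\Gamma_2$, and put $W_e=0$ for pairs not inside $[k]$. The first part of the theorem is the case $W=0$. With $\phi$ a uniform permutation of $[n]$, define the symmetric function
\[
b(F)=\E_\phi\prod_{e\in F}\frac{\Ind\{\phi(e)\notin\Gamma\}}{1-W_{\phi(e)}}.
\]

\begin{prop}\label{prop:tame}
With probability $1-o(1)$ over $\Gamma_2$, and always if $W=0$, the function $b$ is positive and $\log b$ is $\rho_6$-tame.
\end{prop}

\begin{prop}\label{prop:real}
For every symmetric $\rho_6$-tame function $\ell$, there is a random array $Y$ with $|Y_e|\le4\eta$ and $\log f_Y=\ell$ on $\calF$.
\end{prop}

We first deduce the theorem from these two propositions.

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
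Given $\Gamma^\star$, the adversary draws a uniform permutation $\phi$ subject to $\phi(\Gamma^\star)=\Gamma$. Unconditionally, $\phi$ is uniform. Independently, it draws $Y$ from Proposition~\ref{prop:real} with $\ell=-\log b$. Set
\[
\kappa_e=1-(1-r)(1+Y_e)\frac{\Ind\{\phi(e)\notin\Gamma\}}{1-W_{\phi(e)}}.
\]
On planted pairs $\kappa_e=1$. On other pairs $0\le\kappa_e\le q/p$, by \eqref{eq:eta}. The adversary keeps each non-planted edge independently with probability $p\kappa_e/q$. Given $(\phi,Y)$, the observed edges are then independent, with probabilities $p\kappa_e$.

For $F\in\calF$ we have
\[
\E\prod_{e\in F}(1-\kappa_e)=(1-r)^{|F|}f_Y(F)\,b(F)=(1-r)^{|F|}.
\]
By inclusion--exclusion, $\E\,\kappa^F=r^{|F|}$. So every $F\in\calF$ is contained in the observed graph with probability $(q')^{|F|}$, which is $D$-wise independence.
\end{proof}

Both propositions use the following weighted norm.

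\begin{lemma}\label{lem:alg}
Let $\mathcal P$ be a finite lattice with least element $0$. Let $\omega\ge1$ satisfy $\omega(0)=1$ and $\omega(x\vee y)\le\omega(x)\omega(y)$, and put $\|f\|=\sum_x|\hat f(x)|\omega(x)$.
\begin{enumerate}
\item We have $\max|f|\le\|f\|$ and $\|fg\|\le\|f\|\|g\|$. If $\|f\|\le1/2$, then $\mathrm e^f-1$, $\log(1+f)$ and $(1+f)^{-1}-1$ have norm at most $2\|f\|$.
\item If $f:\calF\to\mathbb R$ is $\rho$-negligible and $\rho\le L^{-2}$, then $1+f>0$, and both $\mathrm e^f-1$ and $\log(1+f)$ are $L^2\rho$-negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $\widehat{fg}(z)=\sum_{x\vee y=z}\hat f(x)\hat g(y)$ gives submultiplicativity, and power series give the rest of the first part. For the second, work on the subsets of a fixed $F\in\calF$, with $\omega(S)=(L^2\rho)^{-v(S)}$. There $\|f\|\le\sum_{v\ge2}L^vL^{-2v}\le1/2$, so the first part applies.
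\end{proof}

\subsection{Proof of Proposition~\ref{prop:tame}}

Set $\Delta=\sqrt nL^{-20}$ and $\lambda=L^3\Delta/n=\rho_{17}$. Note that $2D(d_{\max}(\Gamma_1)+1)\le\Delta$. We replace the random permutation by independent labels, and treat injectivity as one more constraint.

Let $F\in\calF$ be a graph on a set $V$ of at most $2D$ vertices, and let $N_u\subseteq[n]$, for $u\in V$, have size at most $\Delta$. Add a root $o$ and put $F^+=F\cup\{ou:u\in V\}$. Give the vertices of $V$ independent uniform labels $\phi(u)\in[n]$. An edge $uv\in F$ is \emph{hit} if $\phi(u)\phi(v)\in\Gamma_1$, and an edge $ou$ is hit if $\phi(u)\in N_u$.

Let $\mathcal P$ be the lattice of pairs $x=(S,\pi)$, where $S\subseteq F^+$ and $\pi$ is a partition of $V$, ordered by inclusion and refinement. Define
\[
A(S,\pi)=\P[\text{no edge of $S$ is hit, and $\phi$ is injective on each block of $\pi$}].
\]
The \emph{graph of $x$} consists of $S$ and all pairs inside blocks of $\pi$. The \emph{support} of $x$ is the set of vertices of $V$ covered by this graph. Let $\rk(x)$ be the number of edges in its spanning forest, and let $\rk(\pi)=\rk(\emptyset,\pi)$. Ranks are subadditive, so Lemma~\ref{lem:alg} applies with $\omega(x)=\lambda^{-\rk(x)}\Delta^{\rk(\pi)}$.

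\begin{lemma}\label{lem:cluster}
We have $A>0$ and $\|\log A\|=O(1/L)$. Moreover, $\widehat{\log A}(x)=0$ unless the graph of $x$ is connected.
\end{lemma}

\begin{proof}
M\"obius inversion on subsets and on partitions gives
\[
|\hat A(S,\pi)|=\prod_{B\in\pi}(|B|-1)!\cdot\P[\text{all of $S$ is hit, and $\phi$ is constant on each block of $\pi$}].
\]
Extend a spanning forest of the blocks to one of the graph of $x$. Root each tree, at $o$ where possible, and expose labels outward. The probability above is then at most
\[
n^{-\rk(\pi)}(\Delta/n)^{\rk(x)-\rk(\pi)}=L^{-3\rk(x)}/\omega(x).
\]
Consider the elements $x$ whose support has size $v$. There are at most $(2D)^v$ supports, and at most $2^{v\sqrt D+v}$ choices of $S$ for each. The products $\prod_B(|B|-1)!$ sum to at most $v!\le(2D)^v$. The product of these three numbers is at most $L^v$. Since $v\le2\rk(x)$,
\[
\|A-1\|\le\sum_{s\ge1}\sum_{v\le2s}L^{v-3s}=O(1/L).
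\]
Lemma~\ref{lem:alg} now gives the first two claims.

Suppose that $x$ splits into two nonzero parts $x_1,x_2$ with vertex-disjoint graphs. Each $y\le x$ is uniquely $y_1\vee y_2$ with $y_i\le x_i$. By independence, $\log A(y)=\log A(y_1)+\log A(y_2)$. This expands $\log A$ on the interval $[0,x]$ using only coefficients below $x_1$ or below $x_2$. By uniqueness, the coefficient at $x$ vanishes.
\end{proof}

Let $a(F)$ be the probability that a uniform permutation maps no edge of $F$ into $\Gamma_1$.

\begin{lemma}\label{lem:a}
The function $\log a$ is $\rho_7$-tame.
\end{lemma}

\begin{proof}
Fix a nonempty $F\in\calF$. Take $V=V(F)$, $v=|V|$ and $N_u=\emptyset$. For $S\subseteq F$ we have $a(S)=A(S,\{V\})/A(\emptyset,\{V\})$, and hence
\[
\widehat{\log a}(F)=\sum_\pi\widehat{\log A}(F,\pi).
\]
By Lemma~\ref{lem:cluster}, each nonzero term has rank $v-1$. So the sum has absolute value at most $\lambda^{v-1}\le\sqrt n\rho_7^v$. If $F$ is disconnected, then $v\ge4$, and each nonzero term also has $\rk(\pi)\ge1$. The bound improves to $\lambda^{v-1}/\Delta=n^{-v/2}L^{37-17v}\le\rho_7^v$.
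\end{proof}

To handle $\Gamma_2$, we need to fix the images of some vertices. For an injection $\xi:U\to[n]$, define $a^\xi(F)$ in the same way as $a(F)$, but with the permutation conditioned to extend $\xi$.

\begin{lemma}\label{lem:pin}
Let $U,V$ be disjoint with $|U|+|V|\le2D$, and let $F\in\calF$ be a graph on $U\cup V$. For $X\subseteq V$, put
\[
g_F(X)=\frac{a^\xi(F[U\cup X])}{a(F[U\cup X])}.
\]
Then $|\hat g_F(X)|\le2\lambda^{|X|}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cluster} to $F[V]$. Let $N_u$ consist of $\xi(U)$ and of the $\Gamma_1$-neighbors of $\xi(u')$ for all $u'\in U$ with $uu'\in F$. Let $x_X$ be the largest element of $\mathcal P$ supported in $X$, and let $x'_X$ be the same element with its root edges removed. Put $R^\xi(X)=A(x_X)/A(x'_X)$.

Then $\log R^\xi(X)$ is the sum of $\widehat{\log A}(x)$ over those $x$ that are supported in $X$ and contain a root edge. In each nonzero term, the graph of $x$ is connected and contains $o$, so $\rk(x)$ is the size of the support. Use the norm of Lemma~\ref{lem:alg} on subsets of $V$, with weight $\lambda^{-|X|}$. We obtain $\|\log R^\xi\|=O(1/L)$, and so $\|R^\xi-1\|=O(1/L)$, uniformly in $\xi$.

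Let $I(\xi)$ indicate that $\xi$ maps no edge of $F[U]$ into $\Gamma_1$. Counting extensions of $\xi$ gives
\[
a^\xi(F[U\cup X])=I(\xi)R^\xi(X)\cdot\frac{n^{|X|}A(x'_X)}{(n-|U|)_{|X|}}.
\]
The last factor does not depend on $\xi$. Averaging over a uniform injection $\xi'$ yields $g_F=I(\xi)R^\xi/\E_{\xi'}[I(\xi')R^{\xi'}]$. Since $\E I(\xi')\ge1-D\Delta/(n-1)$, the denominator is within $o(1)$ of $1$ in norm. Thus $\|g_F\|\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
If $W=0$ then $b=a$, and Lemma~\ref{lem:a} suffices. In general, let $Z_e=\Ind\{e\notin\Gamma_2\}/(1-W_e)-1$. These variables are independent, centered and bounded by $1/\eta$, and they vanish unless $e\subseteq[k]$. Expanding $\prod_{e\in F}(1+Z_{\phi(e)})$ and taking coefficients gives
\[
\widehat{(b/a)}(S)=\sum_{T\subseteq S}\frac1{(n)_{v(T)}}\sum_{\xi:V(T)\hookrightarrow[k]}Z^{\xi(T)}c(T,\xi),
\]
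where
\[
c(T,\xi)=\sum_{T\subseteq F\subseteq S}(-1)^{|S\setminus F|}\frac{a^\xi(F)}{a(F)}.
\]

To bound $c(T,\xi)$, take $U=V(T)$ and $V=V(S)\setminus U$ in Lemma~\ref{lem:pin}, so that $a^\xi(F)/a(F)=\sum_{X\subseteq V}\hat g_F(X)$. If $X\ne V$, choose an edge of $S$ at a vertex of $V\setminus X$. It is not in $T$, and its presence in $F$ does not affect $\hat g_F(X)$. The terms with this $X$ therefore cancel in pairs. Only $X=V$ remains, and $|c(T,\xi)|\le2^{|S|+1}\lambda^{v(S)-v(T)}$.

The monomials $Z^{\xi(T)}$ and $Z^{\xi'(T)}$ are orthogonal unless $\xi(T)=\xi'(T)$. For each $\xi$, there are at most $v(T)!\le(2D)^{v(T)}$ such $\xi'$. So the term of $T$ has $L^2$ norm at most
\[
\eta^{-|S|}\Big(\frac{2\sqrt{2Dk}}n\Big)^{v(T)}2^{|S|+1}\lambda^{v(S)-v(T)}\le2(2/\eta)^{|S|}\lambda^{v(S)},
\]
where we used $\sqrt k/n\le\rho_{20}$. For nonempty $S$, summing over $T$ bounds the $L^2$ norm of $\widehat{(b/a)}(S)$ by $2(4/\eta)^{|S|}\lambda^{v(S)}\le(L\lambda)^{v(S)}$.

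Apply Markov's inequality to the square, and take a union bound over isomorphism types. Then $b/a-1$ is $L^2\lambda$-negligible, except with probability $\sum_{v\ge2}L^vL^{-2v}=o(1)$. By Lemma~\ref{lem:alg}, $b>0$ and $\log(b/a)$ is $\rho_{13}$-negligible. Adding $\log a$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}

We construct $Y$ in two stages. The first matches the large coefficients, and the second removes the remaining error exactly.

\begin{lemma}\label{lem:coarse}
If $\ell$ is symmetric and $\rho_6$-tame, there is an array $Y$ with $|Y_e|\le2\eta$ such that $\ell-\log f_Y$ is $\rho_4$-negligible.
\end{lemma}

\begin{lemma}\label{lem:fine}
If $\ell$ is $\rho_4$-negligible, there is an array $Y$ with $|Y_e|\le\eta$ and $\log f_Y=\ell$.
\end{lemma}

These imply the proposition. Take $Y'$ from Lemma~\ref{lem:coarse}, take an independent $Y''$ from Lemma~\ref{lem:fine} for the function $\ell-\log f_{Y'}$, and put $1+Y_e=(1+Y'_e)(1+Y''_e)$.

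The first stage rests on a combinatorial inequality. Let $d(S)=1$ if $S$ is disconnected, and $d(S)=0$ otherwise.

\begin{lemma}\label{lem:glue}
Let $H_1,\dots,H_j$ be nonempty graphs with connected union $H$. Let $\emptyset\ne S\subseteq H$, and suppose that every edge of $H\setminus S$ lies in at least two of the $H_l$. With $i=v(H)-v(S)$,
\[
\sum_{l=1}^jv(H_l)\ge v(S)+2i+j-1+d(S).
\]
\end{lemma}

\begin{proof}
Order $V(H)$ so that the vertices of one component of $S$ come first, and each later vertex has an earlier neighbor in $H$. Start with the indices $1,\dots,j$ in separate classes. At each vertex $u$, merge the classes of the $m_u$ indices $l$ with $u\in V(H_l)$. Since $H$ is connected, one class remains at the end.

The step at $u$ lowers the number of classes by at most $m_u-1$. Suppose $u$ is joined to an earlier vertex by an edge outside $S$. Then two of its indices are already in one class, and the decrease is at most $m_u-2$. This applies to all $i$ vertices outside $V(S)$. If $S$ is disconnected, it also applies to the first vertex that lies in another component of $S$. Therefore
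\[
j-1\le\sum_um_u-(v(S)+i)-i-d(S).
\]
Finally, $\sum_um_u=\sum_lv(H_l)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Write $\rho=\rho_6$, and let $K=\lceil20/\eps\rceil$, so that $L^K\ge\sqrt n$. Let $\calC$ be the family of nonempty connected edge sets with at most $K$ vertices. Let $\mathcal B$ be the compact convex set of vectors $(t_H)_{H\in\calC}$ that depend only on isomorphism types and satisfy $|t_H|\le2\sqrt n\rho^{v(H)}$. Put $t_S=0$ for $S\notin\calC$.

For $t\in\mathcal B$ and independent uniform signs $\sigma_e$, define
\[
\theta_H=\frac{t_H}{|H|\eta^{|H|-1}},\qquad Q_e=\sum_{H\in\calC:\,e\in H}\theta_H\,\sigma^{H\setminus\{e\}},\qquad Y_e=\eta\sigma_e+[Q_e],
\]
where $[\,\cdot\,]$ clips to $[-\eta,\eta]$. Let $\ell_t=\log f_Y$. We claim that
\begin{equation}\label{eq:claim}
|\hat\ell_t(S)-t_S|\le\sqrt n\,\rho^{v(S)+d(S)}\qquad\text{for all $t\in\mathcal B$ and all nonempty $S\in\calF$}.
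\end{equation}

Assume \eqref{eq:claim}. The continuous map $t\mapsto(\hat\ell(H)+t_H-\hat\ell_t(H))_{H\in\calC}$ then sends $\mathcal B$ into itself, so it has a fixed point by Brouwer's theorem. At the fixed point, the coefficients of $\ell-\ell_t$ vanish on $\calC$. Every other coefficient is at most $2(L\rho)^{v(S)}\le\rho_4^{v(S)}$ in absolute value. For disconnected $S$ this uses $\sqrt n\rho\le1$, and for $v(S)>K$ it uses $\sqrt n\le L^{v(S)}$. So it remains to prove \eqref{eq:claim}.

\paragraph{Step 1: truncation.} For $F\in\calF$, consider the polynomial in $\theta$
\begin{equation}\label{eq:P}
P_F(\theta)=\E\prod_{e\in F}(1+\eta\sigma_e+Q_e)=\E_F\prod_{e\in F}\Big(1+\frac{Q_e}{1+\eta\sigma_e}\Big).
\end{equation}
Here $\E_F$ refers to the product measure with density $\prod_{e\in F}(1+\eta\sigma_e)\le2^D$.

The monomials in $Q_e$ are distinct, so $\E Q_e^2\le O(1)\sum_{v=2}^Kn^{v-2}\cdot n\rho^{2v}\le1/n$. A polynomial $Q$ of degree at most $s$ in uniform signs satisfies
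\[
\P[|Q|>x\|Q\|_2]\le\exp\big(-sx^{2/s}/(2\mathrm e)\big)\qquad\text{for }x\ge(2\mathrm e)^{s/2}
\]
\cite[Theorem~9.23]{OD}. Hence, under either measure, all $|Q_e|$ are at most $n^{-1/4}$ outside an event of probability $\exp(-n^{\Omega(1)})$. Also $|Q_e|\le n^K$ always. The products we consider are therefore at most $n^{O(KD)}$, and the exceptional event contributes $\exp(-n^{\Omega(1)})$ to their means. It follows that
\[
|f_Y(F)-P_F(\theta)|\le n^{-5D},\qquad|P_F(z\theta)-1|\le1/2\quad\text{for complex }|z|\le n^{1/8}.
\]

Let $\ell^{(j)}(F)$ be the homogeneous part of degree $j$ of the power series $\log P_F$, evaluated at $\theta$. Cauchy's estimate in $z$ gives $|\ell^{(j)}(F)|\le n^{-j/8}$. With $J=32D$, the function $\ell_t$ is thus within $n^{-4D}$ of $\sum_{j=1}^J\ell^{(j)}$ pointwise. Their coefficients differ by at most $n^{-3D}$. Since $\rho\ge1/n$, this is $o(1)$ times the right-hand side of \eqref{eq:claim}.

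\paragraph{Step 2: the monomials that contribute.} Regard the $\theta_H$, $H\in\calC$, as separate variables. The coefficient of $\theta_H$ in $P_F$ is $|H|\eta^{|H|-1}\Ind\{H\subseteq F\}$. Hence $\widehat{\ell^{(1)}}(S)=t_S$.

Now let $c_F$ be the coefficient of a monomial $\theta_{H_1}\cdots\theta_{H_j}$ in $\log P_F$, and let $H=\bigcup_lH_l$. It has four properties.
\begin{enumerate}
\item[(a)] $|c_F|\le(3K^2j)^j$. Indeed, \eqref{eq:P} gives $|P_F-1|\le1/2$ whenever the complex variables have absolute values summing to at most $1/(3K^2)$. Set all other variables to zero and apply Cauchy's estimate with radii $1/(3K^2j)$.
\item[(b)] $c_F$ depends on $F$ only through $F\cap H$. Once the other variables are zero, each factor $1+\eta\sigma_e$ with $e\notin H$ is independent of the rest and has mean $1$.
\item[(c)] $c_F=0$ if $H$ is disconnected. Once the other variables are zero, $P_F$ factors over the components of $H$, so its logarithm has no mixed terms.
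\item[(d)] $c_F=0$ unless each edge outside $F$ lies in an even number of the $H_l$. Averaging over the sign of that edge shows that every monomial of $P_F$ has this property, and products preserve it.
\end{enumerate}
The coefficient of the monomial in $\widehat{\ell^{(j)}}(S)$ is $\sum_{F\subseteq S}(-1)^{|S\setminus F|}c_F$. By (b)--(d), it vanishes unless $H_1,\dots,H_j$ and $S$ satisfy the hypotheses of Lemma~\ref{lem:glue}. In that case $|S|\le K^2j$, so by (a) its absolute value is at most $(2^{K^2}\cdot3K^2j)^j$.

\paragraph{Step 3: summation.} Fix $S$, $j\le J$ and $i=v(H)-v(S)\le Kj$. There are at most $n^i(2^{K^2}(Kj)^K)^j$ contributing monomials. Each has absolute value at most $(2\eta^{-K^2})^jn^{j/2}\rho^{\sum_lv(H_l)}$. By Lemma~\ref{lem:glue} and $n\rho^2\le1$,
\[
n^i\,n^{j/2}\rho^{\sum_lv(H_l)}\le\sqrt n\,\rho^{v(S)+d(S)}(\sqrt n\rho)^{j-1}.
\]
All remaining factors, including the number of values of $i$, multiply to at most $\Lambda^j$ for some $\Lambda=(\log n)^{O(1)}$. Since $\sqrt n\rho=L^{-6}$,
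\[
\sum_{j=2}^J|\widehat{\ell^{(j)}}(S)|\le\sqrt n\,\rho^{v(S)+d(S)}\sum_{j\ge2}\Lambda^jL^{-6(j-1)}=o(1)\cdot\sqrt n\,\rho^{v(S)+d(S)}.
\]
This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Let $f=\mathrm e^\ell$. By Lemma~\ref{lem:alg}, $f-1$ is $\rho_2$-negligible. On the cube of uniform signs $\sigma$, define
\[
h=\sum_{\emptyset\ne S\in\calF}\eta^{-|S|}\hat f(S)\sigma^S.
\]
We will show that
\begin{equation}\label{eq:dual}
|\E[hu]|\le\|u\|_1\qquad\text{for every polynomial $u$ of degree at most $D$}.
\end{equation}
The Hahn--Banach theorem then gives a function $g$ with $|g|\le1$ and $\E[gu]=\E[hu]$ for all such $u$. In particular $\E g=0$, so $1+g$ is a probability density. Draw $\sigma$ from it and put $Y=\eta\sigma$. Then $\E\,Y^S=\hat f(S)$ for all $S\in\calF$, so $f_Y=f$.

We use two classical inequalities. First, $\|u\|_2\le\mathrm e^j\|u\|_1$ if $u$ has degree at most $j$ \cite[Theorem~9.22]{OD}. Second, if a univariate polynomial of degree at most $D$ is bounded by $1$ on $[-1,1]$, its $j$th coefficient is at most $D^j/j!$ in absolute value. This follows from V.~A.~Markov's comparison with the coefficients of Chebyshev polynomials \cite{Nat}.

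Let $u^{=j}$ be the homogeneous part of $u$ of degree $j$. The noise operator $T_su=\sum_js^ju^{=j}$ contracts the $L^1$ norm for $s\in[-1,1]$. Applying Markov's bound to $s\mapsto\E[\operatorname{sgn}(u^{=j})T_su]$ gives $\|u^{=j}\|_1\le(D^j/j!)\|u\|_1$. Hence
\[
\|u^{=j}\|_2\le(\mathrm e^2D/j)^j\|u\|_1.
\]

Let $h_{v,j}$ collect the terms of $h$ with $v(S)=v$ and $|S|=j$. Only $j\le v^2$ occurs. By \eqref{eq:count},
\[
\|h_{v,j}\|_2\le\eta^{-j}n^{v/2}\exp(v\sqrt D)\rho_2^v=\eta^{-j}\exp(v\sqrt D)L^{-2v}.
\]
Also $(\mathrm e^2D/(\eta j))^j\le\exp(\mathrm e\sqrt{jD/\eta})\le\exp(3v\sqrt{D/\eta})$. By Cauchy--Schwarz,
\[
|\E[hu]|\le\sum_{v,j}\|h_{v,j}\|_2\|u^{=j}\|_2\le\|u\|_1\sum_{v\ge2}D\exp(4v\sqrt{D/\eta})L^{-2v}\le\|u\|_1.
\]
This is \eqref{eq:dual}.
\end{proof}

\section{Proof of Upper Bound}\label{sec:UB}

We prove Theorem~\ref{thm:alg}. The test asks, in a relaxed form, whether edges can be added back so that small sets of vertices have nearly uncorrelated neighborhoods.

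Let $t$ be the least power of two with $t\ge\max\{2,1/\alpha\}$. A \emph{pseudo-expectation} is a linear functional $\tilde\E$ on functions $\{0,1\}^n\to\mathbb R$ of degree at most $t$, such that $\tilde\E1=1$ and $\tilde\E f^2\ge0$ whenever $\deg f\le t/2$. Put $\chi_I(x)=\prod_{i\in I}(x_i-q)$. For the observed graph $G$, define
\[
\mathrm{val}(G)=\min_{\tilde\E_1,\dots,\tilde\E_n}\ \max_{1\le|I|\le t}\ \Big|\sum_{j=1}^n\tilde\E_j\chi_I\Big|
\qquad\text{subject to}\quad\tilde\E_jx_i=1\ \text{ whenever }ij\in G.
\]
This is a semidefinite program of size $n^{O(t)}$ with bounded variables. Let $\tau=\sqrt{5tn\log n}$. The test computes $\mathrm{val}(G)$ to within an additive error of $1$, and declares $\calH_1$ if the result exceeds $2\tau$.

\paragraph{Type-I error.} Let $\tilde\E_j$ be evaluation at the $j$th row of the adjacency matrix before deletions. This choice is feasible whatever the adversary does. For fixed $I$, the terms with $j\notin I$ are independent, centered and bounded by $1$. By Hoeffding's inequality, their sum exceeds $\sqrt{4tn\log n}$ in absolute value with probability at most $2n^{-2t}$. The other terms contribute at most $t$. A union bound over $I$ gives $\mathrm{val}(G)\le\tau$ with probability $1-o(1)$.

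\paragraph{Type-II error.} With probability $1-o(1)$, at least $(q+\delta/2)|A||B|$ planted edges appear between the images of $A$ and $B$, which we again call $A$ and $B$. The adversary cannot remove them. Take any feasible solution, and let $y=|A|^{-1}\sum_{i\in A}(x_i-q)$.

We have $\tilde\E_jx_i=\tilde\E_jx_i^2\ge0$ for all pairs, and $\tilde\E_jx_i=1$ on edges. So the average of $\tilde\E_jy$ over $j\in B$ is at least $\delta/2$. Repeated use of $\tilde\E f^2\ge(\tilde\E f)^2$ gives $\tilde\E_jy^t\ge(\tilde\E_jy)^t\ge0$ for every $j$. By Jensen's inequality,
\[
\sum_{j=1}^n\tilde\E_jy^t\ge|B|(\delta/2)^t.
\]

For an upper bound, expand $y^t=\sum_Ic_I\chi_I$ using $(x_i-q)^2=q(1-q)+(1-2q)(x_i-q)$. Since $q(1-q)+|1-2q|\le1$, we have $\sum_I|c_I|\le1$. The constant $c_\emptyset$ is the mean of $y^t$ under independent $\mathsf{Bern}(q)$ coordinates. The sub-Gaussian moment bound gives $c_\emptyset\le(t/|A|)^{t/2}\le t^{t/2}n^{-1/2}$. Combining these estimates,
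\[
\mathrm{val}(G)\ge|B|(\delta/2)^t-t^{t/2}\sqrt n\ge3\tau
\]
once $C$ is large enough. \qed

\section{Proof of the Reduction}\label{sec:red}

We prove Theorem~\ref{thm:red}. The algorithm imitates an adversary who tries to keep the test from declaring $\calH_1$. It makes progress on every non-planted pair that matters to the test. Since the test is robust, the attempt must fail, so many of the pairs that matter are planted.

\paragraph{The algorithm.} Let $M=\binom n2$ and $\tau=\beta/(m+1)$. Order the pairs, and write the input as $(G_1,\dots,G_M)$. We build a graph $(X_1,\dots,X_M)$ and a list of edges.

Let $\Phi_t$ be the probability that $\psi$ declares $\calH_1$ when $X_1,\dots,X_t$ are completed by independent $\mathsf{Bern}(q)$ bits. Let $g_t$ be the value of $\Phi_t$ for $X_t=1$ minus its value for $X_t=0$. Then
\[
\Phi_t-\Phi_{t-1}=g_t(X_t-q).
\]
At step $t$, before reading $G_t$, estimate each of these two values from $\lceil M^2/\beta^2\rceil$ random completions. This gives an estimate $\hat g_t$ with conditional mean absolute error at most $\beta/M$. Then choose $X_t$ as follows.
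\begin{enumerate}
\item If $\hat g_t\le0$, then with probability $(q-q_0)/(p-q_0)$ draw a fresh $X_t\sim\mathsf{Bern}(p)$, and otherwise put $X_t=G_t$.
\item If $0<\hat g_t<\tau$, put $X_t=G_t$.
\item If $\hat g_t\ge\tau$, put $X_t=0$.
\end{enumerate}
If $G_t=1$, append pair $t$ to the list with probability $s_t=\min\{1,\max\{\hat g_t,0\}/\tau\}$. Output the list, truncated to its first $\lfloor(C+1)(m+1)\rfloor$ entries.

\paragraph{A supermartingale.} Let $P_t$ and $N_t$ count the planted and non-planted entries after step $t$. Condition on $\Gamma^\star$, on the earlier steps, and on $\hat g_t$.

If pair $t$ is planted, the mean of $X_t$ in the three cases is $p$, $p$ and $0$. Therefore
\[
\hat g_t(\E X_t-q)\le\tau ps_t=\tau\,\E[P_t-P_{t-1}].
\]
If it is not planted, the means are $q$, $q_0$ and $0$. With $\nu=(q-q_0)/q_0$,
\[
\hat g_t(\E X_t-q)\le-\tau(q-q_0)s_t=-\tau\nu\,\E[N_t-N_{t-1}].
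\]
It follows that $\Phi_t-\tau P_t+\tau\nu N_t-t\beta/M$ is a supermartingale. Let $T$ be the first time at which $P_t=m+1$, or $T=M$ if there is no such time. Since $\tau P_T\le\beta$, optional stopping gives
\begin{equation}\label{eq:stop}
\E\Phi_T+\tau\nu\,\E N_T\le\Phi_0+2\beta.
\end{equation}

\paragraph{Using robustness.} Let $\mathcal E=\{P_M\le m\}$. We show that, on $\mathcal E$, the graph $X$ is the output of a legal adversary. Define a graph $\tilde G$ alongside $X$.
\begin{itemize}
\item For a planted pair, put $\tilde G_t=X_t$ in cases 1 and 2, and $\tilde G_t=G_t$ in case 3. Conditionally on the past, this bit is $\mathsf{Bern}(p)$.
\item For a non-planted pair, $X_t$ has conditional mean at most $q$. Use an extra coin to obtain a conditionally $\mathsf{Bern}(q)$ bit $\tilde G_t\ge X_t$.
\end{itemize}
Then $(\Gamma^\star,\tilde G)$ has the law of the planted model at $(p,q)$, and $X\subseteq\tilde G$. Every planted edge of $\tilde G\setminus X$ arises in case 3, and so is on the list.

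Consider the adversary who, given $(\Gamma^\star,\tilde G)$, samples the whole run from its conditional law. It outputs $X$ if $\mathcal E$ occurs, and $\tilde G$ otherwise. It deletes at most $m$ planted edges. Let $\beta_1$ be the Type-II error of $\psi$ against it. Since $\Phi_0$ is the Type-I error on $\calG(n,q)$, we have $\Phi_0+\beta_1\le\beta$.

On $\mathcal E$ we have $T=M$, so $\E\Phi_T\ge\P[\mathcal E]-\beta_1$. Substituting in \eqref{eq:stop},
\[
\P[\mathcal E]+\tau\nu\,\E N_T\le3\beta.
\]
Thus $\P[\mathcal E]\le3\beta$, and Markov's inequality gives $\P[N_T>C(m+1)]\le3/(C\nu)$. Outside these two events, the output contains $m+1$ planted edges. \qed

\section{Conclusion and Outlook}\label{sec:out}

A monotone adversary changes the low-degree threshold for planted subgraph detection, including for graphs where it leaves the statistical threshold intact. For block patterns, the new threshold is governed by the heavy degree alone. For every pattern, robust detection is at least as hard as finding a planted edge in a slightly sparser background. Three questions remain open.
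\begin{enumerate}
\item \emph{Hardness for all efficient tests.} Theorem~\ref{thm:hide} is unconditional, but it concerns low-degree statistics. Bounded independence alone does not imply polynomial-time hardness \cite{Mao}. By Theorem~\ref{thm:red}, hardness for all efficient tests would follow if finding one planted edge is hard whenever $d_{\max}(\Gamma)\le n^{1/2-\eps}$. We have not derived this from a standard assumption.
\item \emph{Graphs without block structure.} We do not classify general deterministic graphs that have degrees above $\sqrt n$ but no dense pair as in Theorem~\ref{thm:alg}.
\item \emph{Vanishing edge probabilities.} Theorem~\ref{thm:red} holds for all $p$ and $q$. Theorems~\ref{thm:hide} and~\ref{thm:alg} are proved only for constants.
\end{enumerate}

\end{document}
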